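\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\begin{document}

\begin{frontmatter}
\title{Stable equilibria of prospect-theoretic Q-learning with random rewards:\\ their number and a steepness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limiting differential equation of prospect-theoretic Q-learning can have many stable equilibria. Borkar and Chandak observed that randomly generated models show only the largest and the smallest, and asked why. We study this question for $s$ states, a fixed number of actions and bounded increasing valuations. Suppose that the rewards carry independent noise whose log-density has bounded second derivative, and that no transition probability exceeds $1/b$. Then the expected number of stable equilibria is at most $\exp(O((s/b)\log 2b))$ for every kernel, however steep the valuation, and this order is attained for large $b$. If $b$ is of order $s$, the noise-averaged equation is nondegenerate and the slope of the valuation is $o(s)$, then with high probability the equilibria match the averaged ones in number and stability. The order $s$ is optimal for logistic valuations. For rapidly mixing kernels and i.i.d.\ rewards the averaged equation reduces to a scalar one. If its roots are simple, an S-shaped valuation with greedy choice and log-concave rewards leaves at most two of them stable.
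\end{abstract}

\begin{keyword} Q-learning; prospect theory; cooperative o.d.e.; random Markov decision processes; Kac--Rice formula; stable equilibria
\end{keyword}
\end{frontmatter}

\section{Introduction}

In prospect theory \cite{KT}, an agent judges outcomes through an S-shaped valuation that is steepest near a reference point. If Q-learning \cite{Watkins} is run with future returns distorted in this way, its dynamic programming operator stays monotone but need not be a contraction. Earlier work retained a unique solution by restricting the slope or by changing the update \cite{ShenS,ShenT}. Borkar and Chandak \cite{BC} did neither. They showed that the limiting ordinary differential equation (o.d.e.) is cooperative and has a maximal and a minimal equilibrium.

They also built a small model, with a very steep valuation, that has further stable equilibria. Their randomly generated models never converged to such points. They asked whether there is a fundamental reason for this, and for conditions under which further equilibria exist and are reached. The general theory of cooperative stochastic approximation \cite{BF} singles out the stable equilibria as the relevant limits, but does not count them.

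We answer these questions for the o.d.e. There are $s$ states, the number of actions and the range of the valuation are fixed, all transition probabilities are at most $1/b$, and $\gamma$ bounds the slope of the valuation. Unless we say otherwise, the rewards carry independent noise with a smooth positive density (Condition \ref{c:smooth}).
\begin{enumerate}
\item For \emph{every} kernel and every $\gamma$, the expected number of stable equilibria is at most $\exp(C(s/b)\log 2b)$. The exponent has the right order for large $b$. If the rewards and the rows of the kernel are i.i.d., the bound $\exp(C\sqrt s)$ holds at every sparsity, and for uniform rewards too (Theorem \ref{t:count}).
\item Let $b$ be of order $s$, and let the equation obtained by averaging the valuation over the noise be nondegenerate. If $\gamma=o(s)$, then with high probability the equilibria are in bijection with the solutions of that equation and have the same stability. If the valuation is logistic, choice is greedy and $\gamma$ is at least of order $s$, even an unstable averaged solution yields a stable equilibrium with probability bounded below (Theorem \ref{t:dense}).
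\item For i.i.d.\ rewards and rapidly mixing kernels, which include the usual random kernels with $b/\log s\to\infty$, the averaged equation is scalar. Suppose its roots are simple. At any steepness, the unstable roots capture few of the initial conditions chosen independently of the rewards (Theorem \ref{t:mixing}). They carry no stable equilibrium if $\gamma=o(b)$, and this order is optimal over such kernels (Theorem \ref{t:third}). For an S-shaped valuation, greedy choice and log-concave rewards, at most two roots are stable (Corollary \ref{c:two}).
\end{enumerate}
For a fixed smooth valuation we also treat uniform rewards and epsilon-greedy choice, as in the experiments of \cite{BC}.

Scalar mean field equations for threshold and sigmoid networks are classical \cite{Amari,Granovetter,BD}, and our fixed valuation case is a law of large numbers in their spirit. The difficulty lies in counting equilibria when $\gamma$ is large. For a typical dense random kernel, a perturbation argument in operator norm stops at $\gamma\approx\sqrt s$. We use instead a Kac--Rice formula, as has been done for Gaussian random vector fields \cite{FK,BFK}. Monotonicity makes its determinant at most $1$ at a stable equilibrium, which removes $\gamma$ from the count. The remaining change of measure is in the spirit of Ramer \cite{Ramer}. We also borrow spectral nets from mean field theory \cite{BM} and two estimates of Rudelson and Vershynin \cite{RV1,RV2}.

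Section \ref{s:back} describes the model. Section \ref{s:count} counts stable equilibria, and Section \ref{s:eq} compares them with the averaged solutions. Section \ref{s:random} treats randomly generated models.

\textbf{Notation:} The main symbols are collected below.
\begin{center}
\begin{tabular}{|c|c|}
\hline
\multicolumn{2}{|c|}{Key Notation}\\
\hline
$s,\ r,\ n=sr$ & Numbers of states, actions and state-action pairs\\
$j(a)$ & State of the pair $a$\\
$P,\ b$ & $n\times s$ transition matrix, with entries at most $1/b$, $1\le b\le s$\\
$k=\bar k+x$ & Rewards: deterministic part and noise\\
$H,\ L,\ \gamma$ & Valuation of a state, its range and its steepness\\
$\bar H$ & $H$ averaged over the noise\\
$J,\ \rho(J)$ & Jacobian matrix and its spectral radius\\
$\cZ$ & Solutions of the averaged equation (\ref{avg})\\
$\|\cdot\|,\ \|\cdot\|_F$ & Euclidean or operator norm, Frobenius norm\\
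\hline
\end{tabular}
\end{center}

\section{Background}\label{s:back}
\subsection{Prospect theoretic Q-learning}

For $a=(i,v)$ put $P_{aj}=p(j|i,v)$. For $q\in\R^n$, let $q_j\in\R^r$ list the Q-values at state $j$. The o.d.e.\ of \cite{BC} has the form
\begin{equation}\label{ode}
\dot q=F(q)-q,\qquad F(q):=k+PH(q),\qquad H(q):=(H(q_1),\dots,H(q_s)).
\end{equation}
There
\begin{equation}\label{Hu}
H(y)=\alpha\,\E\,u(y_W-\xi_W),\qquad y\in\R^r,
\end{equation}
where $\alpha$ is the discount factor, $u$ is the S-shaped map, $\xi$ is perception noise, and the action $W$ is epsilon-greedy for $y-\xi$. Greedy choice without perception noise gives $H(y)=\alpha u(\max_wy_w)$.

We allow any coordinatewise nondecreasing $H:\R^r\to[0,L]$ such that $|H(y)-H(y')|\le\gamma\|y-y'\|_\infty$ for some $\gamma\ge1$. Put
\[
D_{(j,w)}(q)=\partial_wH(q_j),\qquad d_j(q)=\sum_wD_{(j,w)}(q)\in[0,\gamma],
\]
with value $0$ where $H$ is not differentiable. The Jacobian of $F$ is the non-negative matrix $J_{aa'}=P_{a,j(a')}D_{a'}$. We call an equilibrium \emph{stable} if $\rho(J)<1$ and \emph{unstable} if $\rho(J)>1$. By the Perron--Frobenius theorem, these are linear stability and instability for (\ref{ode}).

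\subsection{Random rewards}

Let $k=\bar k+x$, where $\bar k\in\R^n$ is deterministic and the $x_a$ are i.i.d.\ with density $f$. Write $f_n$ for the density of $x$. Except in Theorem \ref{t:count}(c), $P$ is deterministic; a random kernel independent of $x$ is handled by conditioning.

\begin{condition}\label{c:smooth}
The density $f$ is positive and $C^2$, and $|(\log f)''|\le B$.
\end{condition}

Gaussian and logistic densities qualify, as does any bounded variable plus a Gaussian. With $\zeta=-(\log f)'$, Taylor's formula gives
\begin{equation}\label{score}
\Big|\log\frac{f(y-t)}{f(y)}-t\zeta(y)\Big|\le\frac{Bt^2}2,\qquad\text{and hence}\qquad \E e^{t\zeta(x_a)}\le e^{Bt^2/2}.
\end{equation}
In particular $f'$ and $f''$ are integrable. So $\bar H(y):=\E H(y+x_j)$ has first and second derivatives bounded in terms of $r,L,B$ alone. Since $\E D_{(j,w)}(z+x)=\partial_w\bar H(z_j)$, we get
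\begin{equation}\label{dmom}
\E d_j(z+x)\le C,\qquad \E d_j(z+x)^2\le C\gamma\qquad\text{for all }z\in\R^n.
\end{equation}
The \emph{averaged equation} is
\begin{equation}\label{avg}
z=\bar F(z):=\bar k+P\bar H(z).
\end{equation}
Let $\cZ$ be its set of solutions and $\bar J$ the Jacobian of $\bar F$. A solution is stable if $\rho(\bar J)<1$.

Throughout, $r$, $L$ and $f$ are fixed, while $P$, $b$, $\bar k$, $H$ and $\gamma$ may vary with $s$. The constants $C,c>0$ never depend on $s$, $b$ or $\gamma$. `With high probability' (w.h.p.) means with probability tending to $1$ as $s\to\infty$. Two vectors are \emph{$\delta$-close} if their Euclidean distance is less than $\delta\sqrt s$.

\section{Counting Stable Equilibria}\label{s:count}
\subsection{A change of variables}

Put $\Psi(q)=q-\bar k-PH(q)$. Then $q$ is an equilibrium exactly when $\Psi(q)=x$.

\begin{lemma}\label{l:KR}
Let $f$ be any density. Almost surely the equilibria are finite in number, and at each of them $H$ is differentiable and $\det(I-J)\ne0$. For every Borel set $\cA$,
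\begin{align}
\E\#\{\text{equilibria in }\cA\}&=\int_\cA|\det(I-J(q))|\,f_n(\Psi(q))\,dq,\label{KR}\\
\E\#\{\text{stable equilibria in }\cA\}&\le\int_\cA f_n(\Psi(q))\,dq.\label{KRs}
\end{align}
Almost surely, whenever $F$ maps a closed box into its interior, the maximal and minimal equilibria in that box are stable.
\end{lemma}
\begin{proof}
Identity (\ref{KR}) is the area formula \cite{EG} for the Lipschitz map $\Psi$. Apply it to the set where differentiability fails or the determinant vanishes. Almost surely no equilibrium lies there. The equilibria are then isolated and form a compact set, so they are finite in number. Also $\rho(J)\ne1$ at each of them, since $\rho(J)$ is an eigenvalue. If $\rho(J)<1$, then
\[
0<\det(I-J)=\exp\Big(-\sum_{l\ge1}\frac{\operatorname{tr}J^l}{l}\Big)\le1
\]
because $J\ge0$. This gives (\ref{KRs}).

Iterating $F$ from the top corner of the box yields its maximal equilibrium $q$, an interior point. Suppose $\rho(J(q))>1$, with eigenvector $e\ge0$. For small $t>0$ we have $F(q+te)\ge q+te$: on the support of $e$ by differentiability, and elsewhere by monotonicity. Iterating from $q+te$ produces a larger equilibrium in the box, a contradiction. The minimal equilibrium is treated likewise.
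\end{proof}

In particular, the maximal and minimal equilibria of (\ref{ode}) are almost surely stable. The next lemma compares $f_n(\Psi(\cdot))$ with a product density.

\begin{lemma}\label{l:LR}
Assume Condition \ref{c:smooth}. There are $\delta_0\in(0,1)$ and $C$, depending only on $r,L,B$, with the following property. Let $M$ be an $n\times s$ matrix with $\|M\|\le\delta_0$, and put $\Delta=\|M\|_F^2+\sum_a|M_{a,j(a)}|$. Let $h_j$ be a centered function of $x_j$ with $|h_j|\le L$. Let $e=e(x)$ take values in a fixed subspace of dimension $\ell$, with $\|e\|\le\omega$. Then
\[
\Lambda:=\frac{f_n(x-Mh-e)}{f_n(x)}\qquad\text{satisfies}\qquad \E\Lambda^4\le e^{C(\Delta+\ell+\omega^2)}.
\]
\end{lemma}
\begin{proof}
Write $\zeta$ for the vector $(\zeta(x_a))$. Split $M=M'+M''$, where $M'$ keeps the entries $(a,j(a))$. By (\ref{score}),
\[
\log\Lambda\le B\|Mh\|^2+\langle\zeta,M''h\rangle+\langle\zeta,M'h\rangle+\langle\zeta,e\rangle+B\omega^2 .
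\]
By H\"older's inequality it suffices to bound the exponential moment of $16$ times each of the four random terms. For the first two we follow \cite{RV2}.

Let $G$ be a standard Gaussian vector. If $tL^2\|M\|^2\le1/4$, Hoeffding's lemma gives
\begin{equation}\label{quad}
\E e^{t\|Mh\|^2}=\E e^{\sqrt{2t}\langle G,Mh\rangle}\le\E e^{tL^2\|M^TG\|^2}\le e^{2tL^2\|M\|_F^2}.
\end{equation}
This handles the first term when $\delta_0$ is small.

For a set $T$ of states, let $M_T$ keep the entries $(a,j)$ of $M$ with $j(a)\in T$ and $j\notin T$. Then $M''$ is the average of $4M_T$ over all $T$, and neither norm of $M_T$ exceeds that of $M$. The coordinates of $\zeta$ and of $h$ that occur in $\langle\zeta,M_Th\rangle$ are independent of each other. Jensen's inequality, (\ref{score}) and (\ref{quad}) give
\[
\E e^{16\langle\zeta,M''h\rangle}\le\max_T\E e^{C\|M_Th\|^2}\le e^{C\Delta}.
\]

The third term is at most $L\sum_a|M_{a,j(a)}||\zeta_a|$. By convexity, $\log\E e^{t|\zeta_a|}\le Ct$ for $0\le t\le16L$, so this term also contributes $e^{C\Delta}$.

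Finally, $\langle\zeta,e\rangle\le2\omega\max\langle\zeta,e'\rangle$, where $e'$ runs over a $1/2$-net of the unit sphere of the subspace with at most $5^\ell$ points. By (\ref{score}), this term contributes at most $5^\ell e^{C\omega^2}$.
\end{proof}

We now cover $\R^n$ by cells on which the lemma applies. Write $P=P_0+M$, where $P_0$ is the part of the singular value decomposition with singular values above $\delta_0$. We have $\|P\|_F^2\le n/b$. Hence $P_0$ has rank $\ell\le n/(b\delta_0^2)$, and its singular values sum to at most $n/(b\delta_0)$. The sum $\sum_a|(P_0)_{a,j(a)}|$ is at most $r$ times the latter. Also $\sum_aP_{a,j(a)}\le n/b$. Therefore $\Delta+\ell\le Cs/b$.

Take a maximal $\omega$-separated subset of $P_0[0,L]^s$, which we call the net. Since $\|P_0h\|\le\|Ph\|\le L\sqrt n$ on $[0,L]^s$, it has at most $(1+2L\sqrt n/\omega)^\ell$ points. For each net point $y$, define a cell and choose a center by
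\[
\cC_y=\{q:\|P_0H(q)-y\|\le\omega\},\qquad z_y=\bar k+y+M\bar H(z_y).
\]
The cells cover $\R^n$, and $z_y$ exists by Brouwer's theorem. If $q=z_y+x\in\cC_y$, then
\[
\Psi(q)=x-Mh-e,\qquad h=H(z_y+x)-\bar H(z_y),\quad e=P_0H(q)-y.
\]
Set $e=0$ off the cell. By Lemma \ref{l:LR}, for every Borel $\phi\ge0$,
\begin{equation}\label{cell}
\int_{\cC_y}\phi(q)f_n(\Psi(q))\,dq=\E\big[\Lambda_y\,\phi(z_y+x);\,z_y+x\in\cC_y\big],\qquad \E\Lambda_y^4\le e^{C(s/b+\omega^2)}.
\end{equation}

\subsection{Bounds that do not depend on the steepness}

\begin{theorem}\label{t:count}
Let $N$ be the number of stable equilibria of (\ref{ode}).
\begin{enumerate}
\item[(a)] Under Condition \ref{c:smooth}, $\E N\le\exp\big(C\frac sb\log 2b\big)$ for all $P$, $\bar k$ and $H$. Here $C$ depends only on $r,L,B$.
\item[(b)] For every $r$ and every $f$ satisfying Condition \ref{c:smooth}, there are $L,c,b_0$ such that, whenever $b\ge b_0$ divides $s$, some model has $\E N\ge\exp\big(c\frac sb\log b\big)$.
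\item[(c)] Let $\bar k=0$, let $f$ be any density of bounded variation, and let the rows of $P$ be i.i.d.\ with any law, independent of $x$. Then $\E N\le\exp(C\sqrt s)$ for all $H$. Here $C$ depends only on $r,L,f$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\omega^2=s/b$. There are at most $(1+2L\sqrt{rb})^{Cs/b}$ cells. By (\ref{cell}), each contributes at most $e^{Cs/b}$ to (\ref{KRs}).

(b) Take $\bar k=0$. Divide the states into blocks of size $b$, and let each pair move uniformly within its block. Put $Y_j=\max_wk_{(j,w)}$. Let $1/L$ be the density of $Y_j$ at $0$, and put $\pi_*=\PP(Y_j>0)$ and $y_0=L\pi_*$. The map $\pi(\theta)=\PP(Y_j+L\theta>y_0)$ satisfies $\pi(\pi_*)=\pi_*$ and $\pi'(\pi_*)=1$. Hence $|\pi(l/b)-l/b|\le C/\sqrt b$ for each integer $l$ with $|l/b-\pi_*|\le b^{-1/4}$.

For each such $l$, the local limit theorem for the binomial law shows that, with probability at least $c/\sqrt b$, exactly $l$ states of a given block satisfy $Y_j+Ll/b>y_0$. In that event $k+(Ll/b)\one$ is an equilibrium on the block for the step valuation $L\,I\{\max_wy_w>y_0\}$. The blocks are independent, so the expected number of equilibria obtained is at least $(cb^{1/4})^{s/b}$. Almost surely none has a state with value exactly $y_0$. Each is therefore an equilibrium with $J=0$ once the step is replaced by a sufficiently narrow linear ramp. Fatou's lemma completes the proof.

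(c) Let $\lambda_q$ be the law on $[0,L]$ of a row of $P$ applied to $H(q)$. Averaging (\ref{KRs}) over $P$ gives $\E N\le\int\prod_a(f*\lambda_q)(q_a)\,dq$.

Divide $[0,L]$ into $l$ equal intervals. Classify a law $\lambda$ by the intervals that contain its quantiles of order $0,1/l,\dots,1$. There are at most $4^l$ classes. Each class determines intervals $I_1,\dots,I_l$, of total length at most $2L$, such that $I_i$ contains all quantiles of order between $(i-1)/l$ and $i/l$. Throughout the class,
\[
(f*\lambda)(t)\le\frac1l\sum_i\sup_{y\in I_i}f(t-y).
\]
The right side has integral at most $1+2LV/l$, where $V$ is the variation of $f$. Thus $\E N\le4^l\exp(2nLV/l)$. Take $l=\lceil\sqrt s\rceil$.
\end{proof}

\section{Equilibrium Points}\label{s:eq}

Let $\Pi$ be the $n\times s$ matrix with all entries $1/s$. Call a sequence of kernels \emph{dense} if $s/b$ is bounded, and \emph{mixing} if $\|P-\Pi\|\to0$. In both cases $\|P\|$ and the rank $\ell$ are bounded, and $\|P\|_F^2=o(s)$. We need the averaged equation to be nondegenerate, uniformly in $s$.

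\begin{condition}\label{c:nd}
There is $K$ such that, for all large $s$, the set $\cZ$ has at most $K$ points, no two of them are $1/K$-close, and every $z\in\R^n$ is within distance $K\|z-\bar F(z)\|$ of $\cZ$.
\end{condition}

When $\bar H$ is $C^1$, differentiating at a solution shows that $\|(I-\bar J)^{-1}\|\le K$ on $\cZ$.

\subsection{Location of equilibria}

\begin{lemma}\label{l:loc}
Let the kernels be dense or mixing, let Condition \ref{c:nd} hold, and let $\bar H$ be $C^1$ with gradient bounded uniformly in $s$. Fix $0<\delta<1/(3K)$. Then w.h.p.\ every equilibrium is $\delta$-close to $z+x$ for some $z\in\cZ$, and for each $z\in\cZ$,
\begin{equation}\label{degree}
\sum_{q}\operatorname{sign}\det(I-J(q))=\operatorname{sign}\det(I-\bar J(z)),
\end{equation}
where the sum runs over the equilibria $\delta$-close to $z+x$.
\end{lemma}
\begin{proof}
Put $\mathcal Y=\bar k+P[0,L]^s$. We claim that, in probability,
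\begin{equation}\label{ulln}
\sup_{y\in\mathcal Y}\|P(H(y+x)-\bar H(y))\|=o(\sqrt s).
\end{equation}
For a single $y$, the squared norm has mean at most $L^2\|P\|_F^2=o(s)$. If $y'$ is $\eta^2$-close to $y$, then $\|y_j'-y_j\|_\infty\le\eta$ for all but $\eta^2s$ states. For the states where this holds, monotonicity gives
\[
|H(y_j'+x_j)-H(y_j+x_j)|\le H(y_j+x_j+\eta\one)-H(y_j+x_j-\eta\one).
\]
The right sides are independent and bounded, with means at most $C\eta$. So w.h.p.\ $\|H(y'+x)-H(y+x)\|^2\le C\eta s$ for all such $y'$ at once. The number of singular values of $P$ above any fixed positive level is bounded. Hence $\mathcal Y$ is covered by a bounded number of balls of radius $\eta^2\sqrt s$. This proves (\ref{ulln}).

Join $y\mapsto y-\bar k-PH(y+x)$ to $y\mapsto y-\bar F(y)$ by a linear homotopy. All its zeros lie in $\mathcal Y$. By (\ref{ulln}) and Condition \ref{c:nd}, they lie within $o(\sqrt s)$ of $\cZ$. This gives the first claim. Invariance of the Brouwer degree on the ball of radius $\delta\sqrt s$ about $z$ gives (\ref{degree}).
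\end{proof}

\subsection{Comparison with independent Q-values}

Lemma \ref{l:loc} does not determine stability, because $J(q)$ depends on the Q-values at scale $1/\gamma$. We now show that a sufficiently unlikely property of $z+x$, whose coordinates are independent, is also unlikely at equilibria. Put $\chi_q(t)=\det(I-tJ(q))$ and $\bar\chi_z(t)=\det(I-t\bar J(z))$ for complex $t$.

\begin{lemma}\label{l:det}
Assume Condition \ref{c:smooth} and dense kernels. There is $c_1>0$ such that, if $\gamma\le c_1s$, then for all $z\in\R^n$,
\[
\sup_{|t|\le3}|\bar\chi_z(t)|\le C,\qquad \E\sup_{|t|\le3}|\chi_{z+x}(t)-\bar\chi_z(t)|^2\le C\gamma/s.
\]
\end{lemma}
\begin{proof}
The coefficient of $(-t)^l$ in $\chi_{z+x}$ is
\[
\sigma_l=\sum_{|T|=l}\det\big(P_{a,j(a')}\big)_{a,a'\in T}\prod_{a\in T}D_a .
\]
A minor vanishes if $T$ contains two pairs with the same state, since two columns then agree. The remaining products have independent factors. Hence $\E\chi_{z+x}=\bar\chi_z$. By Hadamard's inequality each minor has modulus at most $(\sqrt l/b)^l$. With (\ref{dmom}) this gives $|\E\sigma_l|\le C^l/\sqrt{l!}$, and the first bound follows.

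Two terms of $\sigma_l$ are independent unless they share a state. There are at most $s^{2l-i}/(i!\,(l-i)!^2)$ ordered pairs of $l$-sets of states with $i$ states in common. Summing over actions, and using (\ref{dmom}) and $l^l\le(2e)^l\,i!\,(l-i)!$, we get
\[
\operatorname{Var}\sigma_l\le\frac{C^ll^l}{b^{2l}}\sum_{i=1}^l\frac{s^{2l-i}\gamma^i}{i!\,(l-i)!^2}\le C^l\sum_{i=1}^l\frac{(\gamma/s)^i}{(l-i)!}.
\]
By the Cauchy--Schwarz inequality, the expectation in the lemma is at most $2\sum_l18^l\operatorname{Var}\sigma_l\le C\sum_{i\ge1}(C\gamma/s)^i$.
\end{proof}

\begin{theorem}\label{t:transfer}
Assume Conditions \ref{c:smooth} and \ref{c:nd}, with dense or mixing kernels. For large $s$ and every Borel set $\cA\subset\R^n$,
\[
\E\#\{\text{stable equilibria in }\cA\}\le e^{Cs/b}\,\max_{z\in\cZ}\PP(z+x\in\cA)^{c}.
\]
If the kernels are dense and $\gamma\le c_1s$, the same bound holds for all equilibria in $\cA$.
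\end{theorem}
\begin{proof}
Use the cells of Section \ref{s:count} with $\omega=1$. Put $p=\max_{z\in\cZ}\PP(z+x\in\cA)$ and
\[
R_y=\|z_y-\bar F(z_y)\|=\|y-P_0\bar H(z_y)\|.
\]
From Condition \ref{c:nd} we use only that $\#\cZ\le K$ and that $z_y$ is within distance $K(R_y+1)$ of $\cZ$.

If $z_y+x\in\cC_y$, the component of $P_0h$ along $y-P_0\bar H(z_y)$ is at least $R_y-1$. Since $\|P_0\|\le C$, Hoeffding's inequality gives $\PP(z_y+x\in\cC_y)\le Ce^{-cR_y^2}$.

By (\ref{score}), the likelihood ratio for a shift of $x$ by a fixed vector $e$ has second moment at most $\exp(3B\|e\|^2)$. Hence $\PP(z_y+x\in\cA)\le e^{C(R_y+1)^2}p^{1/2}$. A geometric mean of the two bounds, with small weight on the second, gives
\begin{equation}\label{both}
\PP(z_y+x\in\cA\cap\cC_y)\le Ce^{-cR_y^2}p^c.
\end{equation}

The point $y=z_y-\bar k-M\bar H(z_y)$ is a $C$-Lipschitz function of $z_y$. So the net points with $R_y\le R$ lie in $K$ balls of radius $C(R+1)$, and there are at most $C(R+1)^\ell$ of them. Consequently the fourth roots of the probabilities (\ref{both}) sum to at most $Cp^{c/4}$.

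The first claim now follows from (\ref{KRs}), (\ref{cell}) and H\"older's inequality. For the second, use (\ref{KR}) and H\"older's inequality with exponents $2,4,4$. The determinant has bounded second moment by Lemma \ref{l:det}.
\end{proof}

\subsection{The threshold for dense kernels}

Call $H$ \emph{logistic} if $H(y)=L/(1+e^{-\beta(\max_wy_w-y_0)})$ for a fixed reference point $y_0$. We then take $\gamma=\max(1,L\beta/4)$.

\begin{theorem}\label{t:dense}
Assume Conditions \ref{c:smooth} and \ref{c:nd}, with dense kernels. Fix $0<\delta<1/(3K)$.
\begin{enumerate}
\item[(a)] Suppose $\gamma=o(s)$. Then w.h.p.\ each $z\in\cZ$ has exactly one equilibrium $\delta$-close to $z+x$, this equilibrium is stable if and only if $z$ is, and there are no other equilibria.
\item[(b)] Suppose $H$ is logistic and $\liminf\gamma/s>0$. For each $s$ choose any $z\in\cZ$, stable or not. The probability that some stable equilibrium is $\delta$-close to $z+x$ has positive lower limit.
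\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $\eta>0$. Let $\cA$ be the set of $q$ such that, for some $z\in\cZ$, the vector $\bar k+PH(q)$ is $\delta$-close to $z$ and $\sup_{|t|\le3}|\chi_q-\bar\chi_z|>\eta$. If $q=z'+x$ with $z'\in\cZ$, then by (\ref{ulln}) the first requirement w.h.p.\ forces $z=z'$. Lemma \ref{l:det} then gives $\PP(z'+x\in\cA)\to0$. By Theorem \ref{t:transfer}, w.h.p.\ no equilibrium lies in $\cA$. At an equilibrium, $\bar k+PH(q)=q-x$. Letting $\eta\to0$ slowly, we find that w.h.p.\ $\chi_q-\bar\chi_z=o(1)$ on $|t|\le3$ for every equilibrium $q$ that is $\delta$-close to $z+x$.

The functions $\bar\chi_z$ are bounded on this disc and equal $1$ at $0$. Pass to any subsequence along which they converge locally uniformly in its interior. The $\chi_q$ have the same limit, which is not identically zero. The zeros of $\bar\chi_z$ are the reciprocals of the nonzero eigenvalues of $\bar J(z)$. All eigenvalues, including $\rho(\bar J(z))$, are at distance at least $1/K$ from $1$. By Hurwitz's theorem the limit does not vanish at $1$. By the same theorem, for large $s$, $\chi_q$ has a zero in the closed unit disc if and only if $\bar\chi_z$ does. Thus $q$ and $z$ have the same stability, and $\chi_q(1)$ and $\bar\chi_z(1)$ have the same sign. So the sum in (\ref{degree}) has exactly one term. Lemma \ref{l:loc} excludes other equilibria.

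(b) Choose $\kappa>0$ so small that $\beta\ge\kappa s$ for large $s$ and $L\kappa/4\le c_1$. Let $\tilde H$ be logistic with parameter $\kappa s$. Since $f$ is bounded, the averages of $\tilde H$ and $H$ differ by $O(1/s)$ uniformly. The two averaged operators therefore differ by $o(1)$ in Euclidean norm. So the proofs of Lemma \ref{l:loc} and Theorem \ref{t:transfer} apply to $\tilde H$ with the same set $\cZ$.

Put $t_j(q)=s(\max_wq_{(j,w)}-y_0)$ and $\Gamma(q)=\sum_je^{-\kappa|t_j(q)|/2}$. Boundedness of $f$ gives $\E\Gamma(z'+x)\le C$ for all $z'$. By Markov's inequality and the two results just cited, there is a constant $\Gamma_0$ with the following property. With probability at least $1/2$, the model with valuation $\tilde H$ has an equilibrium $\tilde q$ that is $\delta/2$-close to $z+x$ and has $\Gamma(\tilde q)\le\Gamma_0$. Write $t_j=t_j(\tilde q)$, and count $0$ as positive.

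Fix a constant $A\ge4L\Gamma_0\sup(s/b)$. Give each state an independent uniform value in $\{-A,A\}$, and let $\theta\in\R^n$ repeat it over the actions of that state. Put $x'=x+\theta/s$. By (\ref{score}), the relative entropy of the law of $x'$ with respect to that of $x$ is at most $nBA^2/(2s^2)\to0$. It therefore suffices to prove the claim for the noise $x'$.

At most $\Gamma_0e^{2\kappa A}$ states have $|t_j|\le4A$. Given $x$, with probability bounded below, all of them receive the sign of $t_j$. Assume this, and consider the box
\[
\|q-\tilde q-\theta/s\|_\infty\le A/(2s).
\]
For $q$ in the box, every $t_j(q)$ has the sign of $t_j$ and modulus at least $|t_j|/2$. Hence $|H(q_j)-\tilde H(\tilde q_j)|\le Le^{-\kappa|t_j|/2}$, and
\[
\|\bar k+x'+PH(q)-\tilde q-\theta/s\|_\infty=\|P(H(q)-\tilde H(\tilde q))\|_\infty\le\frac{L\Gamma_0}b\le\frac A{4s}.
\]
The box is mapped into its interior. By Lemma \ref{l:KR} it contains a stable equilibrium, which is $\delta$-close to $z+x'$ for large $s$.
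\end{proof}

\section{Randomly Generated Models}\label{s:random}

Put $\tilde P=P-\Pi$. Suppose the rows of $P$ are independent, each with exchangeable entries bounded by $1/b$. This covers rows supported on randomly chosen successors with comparable weights. It also covers normalized i.i.d.\ uniform weights with $b=s/3$, after conditioning each row on an event of probability $1-O(e^{-cs})$.

For independent positive semidefinite $s\times s$ matrices $X_a$ of norm at most $1/b$, the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp} gives $\E\|\sum X_a\|\le2\|\sum\E X_a\|+(\log s)/b$. Apply it to the outer products of the rows of $\tilde P$. By exchangeability, $\|\sum\E X_a\|\le n/(b(s-1))$, so $\E\|\tilde P\|^2\le C(\log s)/b$. Such kernels are thus mixing, in probability, when $b/\log s\to\infty$.

In this section $\bar k=0$, so $k=x$. Define the scalar map $g_s(m)=\bar H(m\one)$ and the \emph{level} $m(q)=\frac1s\sum_jH(q_j)$.

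\begin{condition}\label{c:mix}
The kernels are mixing and $\bar k=0$. Either Condition \ref{c:smooth} holds, or $H$ is a fixed $C^1$ function and $f$ is any density. The maps $g_s$ converge pointwise to a map $g$ with $g'\ne1$ at each of its fixed points.
\end{condition}

In both cases $g_s\to g$ in $C^1$ on compact sets. The fixed points of $g$ are finite in number. They are alternately \emph{attracting} ($g'<1$) and \emph{repelling} ($g'>1$), and the first and last are attracting.

\subsection{Reduction to a scalar map}

\begin{theorem}\label{t:mixing}
Assume Condition \ref{c:mix}. Then Condition \ref{c:nd} holds, and for large $s$, $\cZ$ consists of the vectors $m\one$ with $g_s(m)=m$. For each small $\delta>0$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every equilibrium is $\delta$-close to $k+m\one$ for a fixed point $m$ of $g$, and each fixed point has such an equilibrium.
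\item[(b)] Suppose that $H$ is a fixed $C^1$ function, or that Condition \ref{c:smooth} holds, the kernels are dense and $\gamma=o(s)$. Then each fixed point has exactly one such equilibrium, which is stable if and only if the fixed point is attracting.
\item[(c)] Let $q^0$ be a given deterministic vector with entries bounded uniformly in $s$, and let $\Theta$ be a bounded interval. Start (\ref{ode}) at $q^0+\theta\one$, $\theta\in\Theta$. For all $\theta$ outside one interval of length $\delta$ per repelling point, the trajectory eventually stays $\delta$-close to $k+m\one$ for an attracting fixed point $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $z$, put $R=z-\bar F(z)$ and $m=\frac1s\sum_j\bar H(z_j)$. Since $\tilde P\one=0$,
\[
z-m\one=R+\tilde P(\bar H(z)-\bar H(m\one)).
\]
So $\|z-m\one\|\le2\|R\|$ for large $s$, and $|g_s(m)-m|\le C\|R\|/\sqrt s$. As $g'\ne1$ at the fixed points, $m$ is within $C\|R\|/\sqrt s$ of a fixed point of $g_s$. This gives Condition \ref{c:nd} and identifies $\cZ$. Lemma \ref{l:loc} now gives (a).

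(b) The dense case is Theorem \ref{t:dense}(a). Let $H$ be fixed and $C^1$. The matrix $J$ has the same eigenvalues as $(\sqrt{D_a}P_{a,j(a')}\sqrt{D_{a'}})$. This is within $\gamma\sqrt r\|\tilde P\|=o(1)$ of a symmetric matrix of rank at most one with trace $\frac1s\sum_jd_j$. Consider an equilibrium within $o(\sqrt s)$ of $k+m\one$. Since $\nabla H$ is bounded and continuous, the law of large numbers shows that this trace is $g'(m)+o(1)$. So $J$ has one eigenvalue $g'(m)+o(1)$, and all others are $o(1)$. This determines the stability and the sign of $\det(I-J)$. Uniqueness follows from (\ref{degree}).

(c) Let $\nu$ solve $\dot\nu=m(q(t))-\nu$ with $\nu(0)=\theta$. Variation of constants gives
\[
q(t)=(1-e^{-t})k+e^{-t}q^0+\nu(t)\one+E(t),\qquad\|E(t)\|\le L\|\tilde P\|\sqrt s.
\]
Put $G(t,\nu)=\frac1s\sum_j\E H((1-e^{-t})k_j+e^{-t}q_j^0+\nu\one)$. For $t\ge1$ this is Lipschitz in $\nu$, uniformly in $s$. The parameter $(e^{-t},\nu)$ ranges over a bounded set. A small change in it moves all but a small fraction of the arguments of $H$ by a small amount. The argument for (\ref{ulln}) therefore shows that, w.h.p.,
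\[
\dot\nu=G(t,\nu)-\nu+o(1)\qquad\text{uniformly in }t\ge1\text{ and }\theta\in\Theta.
\]
Moreover $G(t,\cdot)\to g$ in $C^1$ on compact sets as $t,s\to\infty$. Under Condition \ref{c:smooth}, this follows from the continuity of translations and dilations of $f$ and $f'$ in $L^1$. For fixed $H$ it follows from dominated convergence.

Surround the fixed points by disjoint intervals of length at most $\delta/(2\sqrt r)$, so short that $g'\ge1+2\eta$ on the repelling ones for some $\eta>0$. Fix $T$ large. For $t\ge T$ and large $s$, we have $\partial_\nu G\ge1+\eta$ on the repelling intervals. Outside the intervals, $\dot\nu$ has the sign of $g(\nu)-\nu$ and is bounded away from $0$. So either $\nu$ ends in an attracting interval, which gives the claim, or it stays in one repelling interval for all $t\ge T$.

Suppose the latter happens for $\theta$ and for $\theta'\ge\theta+\delta$, with the same interval. The flow of (\ref{ode}) preserves order, so the corresponding solutions satisfy $\nu'(T)-\nu(T)\ge e^{-T}\delta$. After time $T$,
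\[
\frac d{dt}(\nu'-\nu)\ge\eta(\nu'-\nu)-o(1).
\]
The difference then grows without bound, a contradiction.
\end{proof}

\subsection{Third stable equilibrium point}

We next ask when a repelling fixed point can carry a stable equilibrium. The kernels need not be dense. For weights $D\in\R_+^n$ with state sums $d_j\le\gamma$, put
\[
\bar D=\frac1s\sum_jd_j,\qquad \Xi(D)=\frac1s\max_{|y_a|\le1,\ |y_j'|\le1}\ \sum_{a,j}D_ay_a\tilde P_{aj}d_jy_j'.
\]

\begin{lemma}\label{l:cut}
(a) Let $J_{aa'}=P_{a,j(a')}D_{a'}$. If $\rho(J)<1$ and $\eta\ge\gamma/s$, then $\bar D\le1+2\eta+\Xi(D)/\eta$.

(b) Under Condition \ref{c:smooth}, if $\gamma\le b$, then $\E\,\Xi(D(z+x))\le C(\|\tilde P\|+\sqrt{\gamma/b})$ for all $z$.
\end{lemma}
\begin{proof}
(a) We may assume $\bar D\ge\eta$. The positive vector $e=(I-J)^{-1}\one$ satisfies $Je\le e$. List the pairs by increasing $e_a$, and take an initial segment $T$ with $\mu:=\frac1s\sum_{a\in T}D_a\in[\eta,2\eta]$. Put $y_a=\min(1,e_a/\max_Te)$. Then $y=1$ off $T$, and $Jy\le1$ on $T$. Splitting $P=\Pi+\tilde P$, we get
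\[
\mu\ge\frac1s\sum_{a\in T}D_a(Jy)_a\ge\mu(\bar D-2\eta)-\Xi(D).
\]

(b) We follow \cite{RV1}. The terms with $j=j(a)$ contribute at most $C\gamma/b$ in mean, by (\ref{dmom}). Decouple the others with the sets $T$ of Lemma \ref{l:LR}, and treat the rows of each action separately. This leaves
\[
\frac1s\,\E\max_{|y_j'|\le1}\sum_id_i'\Big|\sum_jA_{ij}d_jy_j'\Big|,\qquad\|A\|\le\|\tilde P\|,\quad\|A\|_F^2\le s/b.
\]
Here all the weights $d_i',d_j$ are independent and obey the bounds (\ref{dmom}).

Let $\varepsilon_i$ be independent signs. The contraction principle \cite{LT} says that $\E\sup\sum_i\varepsilon_i|t_i|\le\E\sup\sum_i\varepsilon_it_i$ over any bounded set of vectors $t$. Together with symmetrization, it shows that replacing the $d_i'$ by their means costs at most
\[
\frac2s\,\E\sum_jd_j\Big|\sum_i\varepsilon_id_i'A_{ij}\Big|\le\frac Cs\sqrt{\gamma s}\,\|A\|_F\le C\sqrt{\gamma/b}.
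\]
The same argument for the transpose replaces the $d_j$ by their means. What remains is at most $C\|A\|$.
\end{proof}

\begin{theorem}\label{t:third}
Assume Condition \ref{c:smooth} and $\bar k=0$, and let $\delta>0$ be small.
\begin{enumerate}
\item[(a)] Assume Condition \ref{c:mix} and $\gamma=o(b)$. For large $s$, the probability that some stable equilibrium has level within $\delta$ of a repelling fixed point is at most $e^{-cs/\gamma}$.
\item[(b)] Suppose $m\mapsto L\,\PP(\max_wk_{(j,w)}+m>y_0)$ has a repelling fixed point $m_*$, and let $b\to\infty$ with $b\le s/8$. There are mixing kernels with entries at most $1/b$, and valuations with $\gamma=4b$ whose $g_s$ converge to this map, such that w.h.p.\ some stable equilibrium has level within $\delta$ of $m_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $m_*$ be repelling, and choose $\eta>0$ with $g'(m_*)>1+6\eta$. Put
\[
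\cA=\{q:\rho(J(q))<1,\ |m(q)-m_*|\le\delta\}.
\]
If $z\in\cZ$ corresponds to another fixed point, then $\PP(z+x\in\cA)\le e^{-cs}$ by Hoeffding's inequality. Now let $z$ correspond to $m_*$, and evaluate $D$ and $J$ at $z+x$. Define
\[
\mathcal S=\{x:\rho(J)<1\},\qquad\mathcal G=\{x:|\bar D-g'(m_*)|\le\eta,\ \Xi(D)\le\eta^2\}.
\]
The variable $\bar D$ has mean $g'(m_*)+o(1)$ and variance at most $C\gamma/s$. With Lemma \ref{l:cut}(b), this gives $\PP(\mathcal G)\ge1/2$ for large $s$.

Take $x\in\mathcal G$ and $x'\in\mathcal S$. Set the weights $D(z+x)$ to zero at the states where $x_j\ne x_j'$. This does not increase $\Xi$. The resulting matrix is entrywise at most $J(z+x')$, so its spectral radius is below $1$. By Lemma \ref{l:cut}(a), the remaining weights have $\bar D\le1+3\eta$. Hence
\[
\sum_{j:\,x_j\ne x_j'}d_j(z+x)\ge2\eta s,\qquad\text{while}\qquad\sum_jd_j(z+x)^2\le C\gamma s.
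\]
Talagrand's inequality for product measures \cite{Talagrand} states that $\PP(\mathcal S)\PP(\mathcal G)\le e^{-t^2/4}$ if each $x\in\mathcal G$ has a non-negative unit vector $e$ with $\sum_{j:x_j\ne x_j'}e_j\ge t$ for all $x'\in\mathcal S$. Here we can take $t=c\sqrt{s/\gamma}$, so $\PP(\mathcal S)\le2e^{-cs/\gamma}$. By Theorem \ref{t:transfer}, the expected number of stable equilibria in $\cA$ is at most $\exp(Cs/b-cs/\gamma)$. Since $\gamma=o(b)$, the claim follows.

(b) Put $\tau=1/(2b)$ and $p(j|i,v)=(1-\tau)/s+\tau I\{j=i\}$. Then $\|\tilde P\|\le\tau\sqrt r$. Put $\eta=\tau L/4$. Let $H$ be the function of $\max_wy_w$ that rises linearly from $0$ to $L$ on $[y_0-\eta,y_0+\eta]$ and is constant on either side. Its slope is $4b$.

Write $Y_j=\max_wk_{(j,w)}$ and $\theta_l=y_0-(1-\tau)Ll/s$. Give the value $L$ to a set $T$ of $l$ states and $0$ to the rest. The largest Q-value at state $j$ is then $Y_j+y_0-\theta_l+4\eta I\{j\in T\}$. We thus obtain an equilibrium with $J=0$ and level $Ll/s$ whenever
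\begin{equation}\label{sandwich}
\{j:Y_j\ge\theta_l-\eta\}\subset T\subset\{j:Y_j>\theta_l-3\eta\}.
\end{equation}
Let $N_l=\#\{j:Y_j>\theta_l-2\eta\}$. Since $m_*$ is repelling, the law of large numbers w.h.p.\ provides an $l$ with $|Ll/s-m_*|\le\delta$, $N_{l-1}<l-1$ and $N_l\ge l$. We have $\theta_{l-1}-\theta_l<L/s\le\eta$. So the left set in (\ref{sandwich}) has at most $N_{l-1}$ elements, and the right set has at least $N_l$. A suitable $T$ therefore exists.
\end{proof}

\subsection{S-shaped valuations}

So far the shape of $u$ has played no part. Let $H$ be given by (\ref{Hu}). The choice of action is unchanged when all Q-values at a state are shifted equally. Hence $g_s(m)=\alpha\E u(Y+m)$, where $Y$ is the perceived reward of the action chosen when the Q-values equal the rewards. Call $u$ \emph{S-shaped} if $u'$ is unimodal. This allows a kink at the reference point.

\begin{corollary}\label{c:two}
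Assume Condition \ref{c:mix}, with $H$ as in (\ref{Hu}). Suppose that one of $u'$ and the density of $Y$ is unimodal and the other is log-concave. Then $g$ has one or three fixed points, and the following hold.
\begin{enumerate}
\item[(a)] In both cases of Theorem \ref{t:mixing}(b), w.h.p.\ the only stable equilibria are the maximal and the minimal one.
\item[(b)] For any steepness and any $\delta>0$, w.h.p.\ the trajectories of Theorem \ref{t:mixing}(c) eventually stay $\delta$-close to the maximal or the minimal equilibrium, except for $\theta$ in one interval of length $\delta$.
\item[(c)] Suppose also that Condition \ref{c:smooth} holds, the kernels are dense, $H$ is logistic and $g$ has three fixed points. Then the probability of a third stable equilibrium tends to $0$ if and only if $\gamma/s\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The convolution of a unimodal density with a log-concave density is unimodal \cite{Ibragimov}. So each $g_s'$ is unimodal, and so is the limit $g'$. An attracting fixed point therefore cannot lie between two repelling ones, which leaves one or three fixed points. By Theorem \ref{t:mixing}(a), the maximal and minimal equilibria belong to the largest and smallest fixed points. Now (a) and (b) follow from Theorem \ref{t:mixing}. For (c), use (a) in one direction. In the other, apply Theorem \ref{t:dense}(b) to the middle fixed point, along a subsequence on which $\gamma/s$ is bounded below.
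\end{proof}

Let $\phi$ and $\Phi$ be the density and distribution function of a perceived reward $k_a-\xi_a$. Under greedy choice, $Y$ has density $r\phi\Phi^{r-1}$. This is log-concave when $\phi$ is, so every S-shaped $u$ meets the shape hypothesis of the corollary.

The experiments of \cite{BC} use a fixed logistic $u$, for which $u'$ is log-concave, together with raised cosine noise on an interval $[-c_\xi,c_\xi]$ and epsilon-greedy choice. Take the rewards uniform on $[k_{min},k_{max}]$, of length $w_0\ge2c_\xi$, and put $\epsilon'=\epsilon r/(r-1)$. Then $Y$ has density
\[
\phi\cdot\big(r(1-\epsilon')\Phi^{r-1}+\epsilon'\big).
\]
Suppose $(1-\epsilon')(1-c_\xi/w_0)^{r-1}\ge\epsilon'$. The density is nondecreasing up to $k_{max}-c_\xi$. Beyond that point, $\phi$ is log-concave, and $\Phi$ is concave and at least $1-c_\xi/w_0$. On this range of values, $t\mapsto\log(r(1-\epsilon')t^{r-1}+\epsilon')$ is increasing and concave. So the density is log-concave beyond that point, and unimodal overall. The assumed inequality holds for $\epsilon=0.05$, $c_\xi=0.01$, $w_0=3$ and $2\le r\le100$, values reported in \cite{BC}. Corollary \ref{c:two}(a) thus accounts for their observation as $s\to\infty$, provided $g'\neq1$ at the fixed points.

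Some condition on the rewards is needed. Take $r=1$, let $H$ be a smooth approximation of the unit step at $0$, and concentrate the rewards equally near $-1/4$ and $-3/4$. Then $g$ has attracting fixed points near $0$, $1/2$ and $1$.

\section{Conclusions}

Independent noise in the rewards limits the multistability of prospect-theoretic Q-learning on every Markov decision process, to an extent set by its largest transition probability. For dense kernels, smooth noise and a nondegenerate averaged equation, that equation gives the exact number and stability of the equilibria as long as the slope of the valuation is $o(s)$. For mixing kernels with i.i.d.\ log-concave rewards and greedy choice, an S-shaped valuation leaves that equation at most two stable solutions.

Our results concern the limiting o.d.e., and we have not analyzed the sample paths of the iteration. For sparse kernels with growing steepness, we have excluded stable equilibria at repelling levels but have not proved uniqueness at attracting levels. Optimality of the order $b$ in that setting rests on a particular family of kernels. Whether sparse random kernels have the same threshold remains open.

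\end{document}
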